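# Leave-One-Out Cross-Validation for Kernel Quantile Regression with Discrete Data: A Phase Transition at log n Cells

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study leave-one-out cross-validation (LOOCV) for check-function kernel estimators of conditional quantiles with discrete covariates. The $n$ independent observations fall into $K\to\infty$ cells of comparable size, with $K\le n^{1/20}$ and regular error densities. We call LOOCV optimal if it matches the best candidate up to an error negligible relative to the loss of the unsmoothed estimator. For the product kernel with a fixed number of covariates, searched over a polynomial-size grid of mesh at most $n^{-1/2}$, we prove that LOOCV is optimal for all bounded quantile functions if and only if $K/\log n\to\infty$. For one balanced covariate with local effects and a common error law, we determine the whole transition. Minimization replaces the correct complexity penalty by a smaller one, given by an explicit large deviation formula. In that model a fine search undersmooths by a fixed amount when $K/\log n$ has a finite positive limit, and loses all the benefit of smoothing when $K=o(\log n)$. A coarse grid, or a suitably rescaled split-sample criterion, restores optimality there.

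*Keywords*: Bandwidth selection, Cross-validation, Discrete regressors, Large deviations, Quantile regression

*JEL Classification*: C13, C14, C21

## 1 Introduction

Discrete covariates divide a sample into cells, and separate estimation in each cell is noisy when the cells are numerous. The discrete kernel of Aitchison and Aitken (1976) lets the cells borrow from one another. Its success depends on the choice of smoothing parameters, which is usually made by leave-one-out cross-validation (LOOCV). For mean regression this choice is well understood; see Li and Racine (2004), Hall, Li and Racine (2007) and, for purely discrete covariates, Ouyang, Li and Racine (2009). Heiler and Mareckova (2021) study related shrinkage estimators when the differences between cells are of the same order as the sampling error.

Less is known for quantile regression (Koenker and Bassett, 1978). Chen *et al* (2019) use cross-validation with the check function to select bandwidths and remove irrelevant covariates in mixed data. Li, Li and Li (2021) prove the optimality of a rescaled split-sample criterion (RCV) for the local linear estimator. In both papers, shrinking bandwidths make the effective number of parameters grow like a power of $n$. Li, Li and Li find in simulations that LOOCV does slightly better than RCV, and they leave its theory open.

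The usual arguments for LOOCV rely on linearity (Li, 1987) or on a smooth loss (Dæhlen, Hjort and Hobæk Haff, 2026). Deleting one observation moves a sample quantile by a random spacing, so these arguments do not apply. This feature underlies the anomalies of the median described by Stone (1977) and Efron (1982). Knight (n.d.) describes Poisson limits for the spacings of regression quantiles. One might still expect the spacings to average out once the number of cells $K$ diverges.

In this paper we show that divergence is not enough, and we find the rate that is needed. We assume $K\to\infty$, $K\le n^{1/20}$, comparable cell sizes and regular error densities, and we measure errors on the scale of the unsmoothed estimator. There are three main results.

First, LOOCV is optimal over any set of $e^{o(K)}$ symmetric kernels with comparable row sums that includes the unsmoothed estimator. The quantile function need only be bounded, and the errors may be heteroskedastic and have no moments.

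Second, this condition is sharp. Take the product kernel with a fixed number of covariates and a fine polynomial-size grid of the kind used by Li, Li and Li (2021). Then LOOCV is optimal for all bounded quantile functions if and only if $K/\log n\to\infty$. When $K=O(\log n)$, it fails to smooth out the covariates even if all of them are irrelevant.

Third, for one balanced covariate with local effects and a common error law, we obtain the exact limit of the minimized criterion throughout the transition. In this model RCV with a suitable exponent is optimal at every growth rate of $K$. It is therefore strictly better than finely searched LOOCV when $K/\log n$ has a finite limit.

The explanation is as follows. The leave-one-out penalty is an average of $K$ spacings, and it has the correct mean at each fixed smoothing parameter. But the spacings are renewed about $\sqrt n$ times as the parameter varies. The minimizer can thus exploit downward fluctuations of probability about $n^{-1/2}$, and these have constant size when $K$ is of order $\log n$. The same balance between the number of trials and a large deviation rate governs the random energy model of Derrida (1981).

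Continuous covariates enter our results only if they are recorded on a grid and smoothed by a local constant fit. We do not treat local linear fits with continuously distributed covariates.

## 2 Kernel quantile regression estimation

Let $(Y_i,Z_i)$, $i=1,\dots,n$, be i.i.d., with a law that may depend on $n$. The covariate takes values in a set $\mathcal D$ of $K$ cells. Fix $\tau\in(0,1)$ and write
$$Y_i=Q(Z_i)+e_i,\qquad \mathsf P(e_i\le0\mid Z_i)=\tau .$$
Let $f_z$ be the density of $e_i$ given $Z_i=z$. Put $m=n/K$ and $p_z=K\,\mathsf P(Z_i=z)$.

A *kernel* is a symmetric matrix $\Lambda$ on $\mathcal D\times\mathcal D$ with entries in $[0,1]$ and unit diagonal. With $\rho_\tau(y)=y(\tau-\mathsf I\{y<0\})$, the estimator $\widehat Q(z;\Lambda)$ is the smallest minimizer of
$$a\mapsto\sum_{i=1}^n\Lambda(z,Z_i)\rho_\tau(Y_i-a).$$
The main example has $q$ covariates, $\mathcal D=\prod_{j=1}^q\{1,\dots,J_j\}$, and
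$$\Lambda_\lambda(z,z')=\prod_{j=1}^q\lambda_j^{\mathsf I\{z_j\ne z_j'\}},\qquad\lambda\in[0,1]^q. \tag{2.1}$$
Here $\lambda=0$ gives the unsmoothed estimator and $\lambda=(1,\dots,1)$ pools all cells.

Let $\widehat Q_{-i}$ be the estimator computed without observation $i$. LOOCV selects any minimizer $\widehat\Lambda$, over a candidate set $\mathcal H_n$, of
$$\mathsf{CV}(\Lambda)=\frac{2}{\tau(1-\tau)K}\sum_{i=1}^n\Big[\rho_\tau\big(Y_i-\widehat Q_{-i}(Z_i;\Lambda)\big)-\rho_\tau(e_i)\Big].$$
The centring and scaling do not affect the minimizer. As in Li, Li and Li (2021), the loss is a density-weighted squared error:
$$R_n(\Lambda)=\frac{m}{\tau(1-\tau)K}\sum_zp_zf_z(0)\big[\widehat Q(z;\Lambda)-Q(z)\big]^2 .$$
It is scaled so that the unsmoothed estimator has loss of order one. We call LOOCV *asymptotically optimal* if
$$R_n(\widehat\Lambda)\le R_n(\Lambda_n)+o_P(1)\quad\text{for every nonrandom sequence }\Lambda_n\in\mathcal H_n. \tag{2.2}$$
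The sequence $\Lambda_n$ may depend on the unknown distribution.

The criterion has a useful closed form. Let $n_z\ge2$ be the size of cell $z$, and let $N_z(y)$ count its responses not exceeding $y$. Define
$$S_z(y)=N_z(y)-\tau n_z,\qquad G_z(y)=\sum_{z'}\Lambda(z,z')S_{z'}(y),$$
$$a_z^-=\inf\{y:G_z(y)\ge-\tau\},\qquad a_z^+=\inf\{y:G_z(y)\ge1-\tau\}.$$
We call $\Delta_z=m(a_z^+-a_z^-)$ the *gap* of cell $z$.

The full-sample estimate is the first $y$ with $G_z(y)\ge0$. For $Z_i=z$, the leave-one-out estimate is the first $y$ with $G_z(y)\ge\mathsf I\{Y_i\le y\}-\tau$. It equals $a_z^+$ if $Y_i\le a_z^-$, and $a_z^-$ otherwise. Hence
$$\sum_{Z_i=z}\rho_\tau\big(Y_i-\widehat Q_{-i}(z;\Lambda)\big)=\sum_{Z_i=z}\rho_\tau(Y_i-a_z^-)+(1-\tau)\frac{N_z(a_z^-)}m\,\Delta_z. \tag{2.3}$$
The first term measures fit. The complexity penalty is carried by the gaps.

**THEOREM 2.1.** *Suppose that Assumptions 1 and 2 in Appendix A hold and that $\log|\mathcal H_n|=o(K)$. Then LOOCV is asymptotically optimal.*

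The proof is in Appendix B.2. The next theorem shows that the condition cannot be relaxed.

**THEOREM 2.2.** *Suppose that Assumption 1 holds and $q$ is fixed. Let $\mathcal H_n$ consist of the kernels (2.1) with $\lambda\in\Gamma_n^q$. Here $\Gamma_n\subset[0,1]$ contains $0$ and $1$, has mesh at most $n^{-1/2}$, and has at most polynomially many points.*

*(i) If $K/\log n\to\infty$, LOOCV is asymptotically optimal.*

*(ii) If $K=O(\log n)$ and $Q\equiv0$, the pooled estimator has loss $o_P(1)$, but $\mathsf P(R_n(\widehat\Lambda)\ge c_0)\to1$ for some $c_0>0$.*

*Thus, for given cell probabilities and error laws, LOOCV is asymptotically optimal for every $Q$ allowed by Assumption 1 if and only if $K/\log n\to\infty$.*

The proof is in Appendix B.3.

## 3 Asymptotic theory with the LOOCV selected smoothing parameter

We now describe the transition exactly in the model of Assumption 3. There is one covariate with $K$ equally likely levels, the errors share a law with $f(0)=1$, and
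$$Q(z)=\delta_z\sqrt{\tau(1-\tau)/m},\qquad\sum_z\delta_z=0,\qquad\frac1K\sum_z\delta_z^2\to B .$$
We index the kernel by the share of weight that a cell gives to itself,
$$s=\frac{1-\lambda}{1-\lambda+K\lambda}\in[0,1],$$
the remaining share $1-s$ being spread evenly over all cells. Thus $s=1$ means no smoothing. The loss converges uniformly in probability to
$$R(s)=s^2+B(1-s)^2,$$
which is minimized at $s^0=B/(1+B)$.

The search set is $\mathcal S_n=\{0,1/L_n,\dots,1\}$ with $L_n\to\infty$. We also allow $L_n=\infty$, meaning $\mathcal S_n=[0,1]$. The transition is governed by
$$\gamma=\lim_{n\to\infty}\frac{\log\min(L_n,\sqrt n)}K\in[0,\infty]. \tag{3.1}$$

For $0<s\le1$, let $D_s\ge0$ be a random variable with
$$\mathsf P(D_s>t)=e^{-t}\,[1-(1-s)t]\;\mathsf I\{(1-s)t<s\},\qquad t\ge0. \tag{3.2}$$
Integration gives $\mathsf ED_s=s$, and $D_1$ is standard exponential. The rate function
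$$I_s(y)=\sup_{\theta\ge0}\big\{-\theta y-\log\mathsf Ee^{-\theta D_s}\big\}$$
decreases continuously and strictly from $\infty$ to $0$ on $(0,s]$. Let $\pi_\gamma(s)$ be the solution of $I_s(y)=\gamma$ in $(0,s]$, with the conventions $\pi_\infty\equiv0$ and $\pi_\gamma(0)=0$. Define
$$\Psi_\gamma(s)=R(s)-2\,[s-\pi_\gamma(s)]. \tag{3.3}$$

**THEOREM 3.1.** *Suppose that Assumptions 1 and 3 hold, and let $\widehat s$ minimize $\mathsf{CV}$ over $\mathcal S_n$.*

*(i) For every closed interval $U\subset[0,1]$ of positive length,*
$$\min_{s\in U\cap\mathcal S_n}\mathsf{CV}(s)\xrightarrow{p}\min_{s\in U}\Psi_\gamma(s).$$

*(ii) The distance from $\widehat s$ to $\arg\min\Psi_\gamma$ tends to zero in probability, and $R_n(\widehat s)=R(\widehat s)+o_P(1)$.*

*(iii) The set $\arg\min\Psi_\gamma$ is $\{s^0\}$ if $\gamma=0$, a compact subset of $(s^0,1)$ if $0<\gamma<\infty$, and $\{1\}$ if $\gamma=\infty$.*

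*In particular, for every $B\ge0$, LOOCV is asymptotically optimal if and only if $\gamma=0$.*

The proof is in Appendix B.4. We have $\Psi_\gamma(s)+1=(1+B)(1-s)^2+2\pi_\gamma(s)$. So LOOCV acts like the criterion of Mallows (1973), with the correct penalty $2s$ replaced by $2\pi_\gamma(s)$.

The reduction is large, since $\pi_\gamma(1)$ solves $y-1-\log y=\gamma$. For a search over $[0,1]$, the share of the penalty that survives near $s=1$ is about $0.30$ when $K\sim\log n$. It is about $0.72$ when $K\sim10\log n$.

The theorem also supplies a remedy in this model. A grid with $L_n\to\infty$ and $\log L_n=o(K)$ attains the loss $R(s^0)$. Sample splitting is another remedy.

**THEOREM 3.2.** *Suppose that Assumptions 1 and 3 hold, and fix $\varpi\in(0,1)$. Fit the estimator on the first $\lfloor\varpi n\rfloor$ observations. Let $\widehat\lambda_1$ minimize, over the search set, the check loss on the other observations. Then the full-sample estimator with $\lambda=\varpi\widehat\lambda_1$ has loss $R(s^0)+o_P(1)$, whatever the value of $\gamma$.*

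The proof is in Appendix B.5. This is the RCV method of Li, Li and Li (2021), with its rescaling exponent changed to one.

## 4 Conclusion

For the discrete designs considered here, a fine leave-one-out search is reliable exactly when the number of cells grows faster than $\log n$. At or below that order, the search finds smoothing parameters at which the penalty is small by accident. In the balanced one-covariate model, (3.3) gives the resulting distortion exactly.

The exponent $1/20$ was chosen for convenience. We have not determined the analogue of (3.3) for several covariates. Nor have we studied relative efficiency when the best loss tends to zero.

## Appendix A Assumptions

The letters $c$ and $C$ denote positive constants that do not depend on $n$, $z$ or $\Lambda$.

**ASSUMPTION 1.** *(i) $K\to\infty$, $K\le n^{1/20}$ and $c\le p_z\le C$.*

*(ii) $|Q(z)|\le C_0$ for a constant $C_0>0$.*

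*(iii) On $[-2C_0-2,\,2C_0+2]$, each $f_z$ lies between $c$ and $C$ and has Lipschitz constant at most $C$.*

**ASSUMPTION 2.** *$\mathcal H_n$ is a nonrandom finite set of kernels containing the identity matrix. In each kernel, the largest row sum is at most $C$ times the smallest.*

**ASSUMPTION 3.** *The kernel is (2.1) with $q=1$, and $p_z=1$. All $f_z$ equal a fixed density $f$ with $f(0)=1$. The function $Q$ and the set $\mathcal S_n$ are as in Section 3, $\max_z|\delta_z|\le C$, and the limit (3.1) exists.*

The kernels (2.1) have equal row sums. Assumption 2 also permits factors $k((x-x')/h)/k(0)$ for a fixed number of covariates on equally spaced grids, when $k\ge0$ is symmetric and unimodal. The condition $f(0)=1$ only fixes the unit of measurement.

## Appendix B Proofs of the main results

Put $\phi_z=p_zf_z(0)$ and
$$v=\sqrt{\tau(1-\tau)m},\qquad w=\sqrt n\log n,\qquad r=n^{1/4}\log^2n,\qquad\epsilon_n=n^{-1/5}.$$
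Assumption 1 gives $r/v=o(\epsilon_n)$, $K^3\epsilon_n\to0$ and $\epsilon_nw/v\to0$.

We condition throughout on cell sizes with $\max_z|n_z-mp_z|\le\sqrt m\log n$, an event whose probability tends to one. The cells are then independent, and all estimates below are uniform in such sizes. We often use that a binomial law with variance of order $m$ is unimodal and has point masses at most $C/\sqrt m$.

### B.1 Preliminary lemmas

Let $\eta_z(y)=[S_z(y)-\mathsf ES_z(y)]/v$, $\eta_z=\eta_z(Q(z))$ and $\eta_z^*=\sup_y|\eta_z(y)|$. Write $\mathcal Y=[-C_0-1,C_0+1]$. Let $\Omega_n$ be the event on which the following hold for all $z$.

(a) For $y,y'\in\mathcal Y$ with $|y-y'|\le2w/m$,
$$|S_z(y')-S_z(y)-mp_zf_z(y-Q(z))(y'-y)|\le r.$$

(b) $\eta_z^*\le\log n$ and $\sum_{z'}(\eta_{z'}^*)^2\le CK$.

(c) Cell $z$ has at least $2\log n$ responses in each subinterval of $\mathcal Y$ of length $m^{-1}\log^2n$.

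Then $\mathsf P(\Omega_n)\to1$. For (a) and (c), apply Bernstein's inequality on a grid of mesh $1/m$ and use monotonicity. For (b), the Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990) gives $\mathsf P(\eta_z^*>x)\le2e^{-cx^2}$, and the $\eta_z^*$ are independent.

Define
$$\nu_z=\sum_{z'}\Lambda(z,z')p_{z'}f_{z'}(Q(z)-Q(z')),$$
$$x_z=-\frac{G_z(Q(z))}{v\nu_z}=b_z-\sum_{z'}\frac{\Lambda(z,z')}{\nu_z}\eta_{z'}(Q(z)),\qquad b_z=\mathsf Ex_z .$$
The number $\nu_z\ge c$ has the order of the row sums. So the matrix $\Lambda(z,z')/\nu_z$ has bounded row and column sums, and hence bounded operator norm. On $\Omega_n$ this gives
$$\sum_z\Big(\sum_{z'}\frac{\Lambda(z,z')}{\nu_z}\eta_{z'}^*\Big)^2\le CK. \tag{B.1}$$
Fix a large constant $M$, and call $\Lambda$ *admissible* if $\sum_zb_z^2\le MK$.

**LEMMA B.1.** *On $\Omega_n$, uniformly over admissible kernels, $G_z$ first reaches any given level in $[-\log n,1]$ at $Q(z)+(v/m)(x_z+O(\epsilon_n))$. Moreover,*
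$$R_n=\frac1K\sum_z\phi_zx_z^2+o(1),\qquad\mathsf{CV}=R_n+\frac2K\sum_z(\eta_zx_z+p_z\Delta_z)+o(1). \tag{B.2}$$
*For inadmissible kernels and large $n$, both $R_n$ and $\mathsf{CV}$ exceed $cM-C$, with $c,C$ independent of $M$.*

*Proof.* Let $y=Q(z)+vx/m$ with $|x|\le w/v$. By (a), $G_z(y)=v\nu_z[x-x_z+O(\epsilon_n)]$. Integrating $S_z$ also gives
$$\frac2{\tau(1-\tau)}\sum_{Z_i=z}[\rho_\tau(Y_i-y)-\rho_\tau(e_i)]=\phi_zx^2+2\eta_zx+o(1). \tag{B.3}$$
For an admissible kernel, (B.1) gives $\sum_zx_z^2=O(K)=o(w^2/v^2)$. This locates the first passages. By (c), $\Delta_z\le\log^2n$, and $N_z(a_z^-)=\tau mp_z+O(w)$. Substitution in (2.3) proves (B.2).

For an inadmissible kernel, clip $x_z$ and the rescaled passage points to $[-w/v,w/v]$. The clipped values differ by $O(\epsilon_n)$. Clipping reduces the squared error. It also reduces the left side of (B.3), which is convex and has its minimum inside that interval. By (B.1), the clipped $x_z$ have root mean square at least $\sqrt M-C$. Now use $\Delta_z\ge0$, (b) and the Cauchy–Schwarz inequality. ∎

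**LEMMA B.2.** *For each $\varepsilon>0$ there is $c>0$ such that, for every admissible kernel,*
$$\mathsf P\Big(\Omega_n,\ \Big|\sum_z(\eta_zx_z+p_z/\nu_z)\Big|>\varepsilon K\Big)\le Ce^{-cK}.$$

*Proof.* The $\eta_z$ are independent, centred and uniformly sub-Gaussian, with variances $p_z+o(1)$. Hoeffding's and Bernstein's inequalities handle $\sum b_z\eta_z$ and $\sum(\eta_z^2-p_z)/\nu_z$. Order the cells. The sum
$$\sum_z\eta_z\sum_{z'<z}\Lambda(z,z')\eta_{z'}(Q(z))/\nu_z$$
is a martingale transform of the $\eta_z$. On $\Omega_n$ its squared coefficients sum to at most $CK$, by (B.1). Stopping before that bound is exceeded gives the required tail estimate. For the terms with $z'>z$, reverse the order. ∎

To study the gaps, we reveal the responses in increasing order. Let $\mathcal F_y$ be generated by all $N_z(y')$ with $y'\le y$, and put $\sigma_z=\inf\{y:G_z(y)\ge-\log n\}$. The *window* of $z$ is $(\sigma_z,\sigma_z+m^{-1}\log^2n]$.

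Let $X_z$ be $m$ times the length of the part of the window on which $-\tau\le G_z<1-\tau$. Call the window *proper* if $|\sigma_z-Q(z)|\le w/m$ and $\max_{z'}|\eta_{z'}(\sigma_z)|\le\log n$. This event belongs to $\mathcal F_{\sigma_z}$. On $\Omega_n$, all windows of admissible kernels are proper and $X_z=\Delta_z$.

**LEMMA B.3.** *Uniformly over proper windows and $x\ge0$,*
$$\mathsf E(X_z\mid\mathcal F_{\sigma_z})=\nu_z^{-1}+o(1),\qquad\mathsf E(X_z^2\mid\mathcal F_{\sigma_z})\le C,$$
$$\mathsf P(X_z\le x\mid\mathcal F_{\sigma_z})\ge1-e^{-cx}-o(1).$$

*Proof.* Given $\mathcal F_{\sigma_z}$, the unrevealed responses are independent draws from their truncated laws. Rescale the window by $m$. The points in it are then within total variation $O(K\log^4n/m)$ of independent homogeneous Poisson processes with rates $p_{z'}f_{z'}(Q(z)-Q(z'))(1+o(1))$.

Since $X_z\le\log^2n$, we may replace the increments of $G_z$ by a compound Poisson process $H$. Its jumps lie in $(0,1]$, unit jumps have rate at least $c$, and $\mathsf EH(t)=\nu t$ with $\nu=\nu_z(1+o(1))$. Once $H$ enters an interval $[x,x+1)$, it leaves by the next unit jump. This proves the last two claims. It also shows that ending the window at $\log^2n$ changes the mean by $o(1)$.

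Let $u(x)$ be the expected time that $H$ spends in $[x,x+1)$. It remains to prove Blackwell's renewal theorem uniformly over these processes. Wald's identity gives $u\le2/\nu$ and, for $x\ge0$,
$$\Big|\sum_{j=0}^{k-1}u(x+j)-\frac k\nu\Big|\le\frac1\nu .$$
By the Markov property and Markov's inequality,
$$0\le u(x)-\mathsf Eu(x-H(t))\le(2/\nu)\,\mathsf P(H(t)\ge x)\le2t/x .$$
Because of the unit jumps, the laws of $H(t)$ and $H(t)+1$ are within total variation $Ct^{-1/2}$. Taking $t=x^{2/3}$ yields $|u(x+1)-u(x)|\le Cx^{-1/3}$. Taking $k=\lceil x^{1/6}\rceil$ then yields $|u(x)-1/\nu|\le Cx^{-1/6}$. In our application $x\ge\log n-2$. ∎

Given a collection of windows, go through them in order of their starting points, breaking ties by a fixed rule. *Accept* a window if it is proper and does not overlap the last accepted one. The starts of successive accepted windows are stopping times. Each accepted window is fully observed before the next begins, so Lemma B.3 applies to them in succession.

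### B.2 Proof of Theorem 2.1

We first show that for each $\varepsilon>0$, uniformly over admissible kernels,
$$\mathsf P\Big(\Omega_n,\ \sum_zp_z(\Delta_z-\nu_z^{-1})<-C\varepsilon K\Big)\le C_\varepsilon e^{-c_\varepsilon K}. \tag{B.4}$$
If all row sums exceed $1/\varepsilon$, the event is empty. So assume that all row sums are at most $C/\varepsilon$.

Fix $\delta>0$ so small that $(1-\delta)/\nu_z-\delta/\nu_{z'}\ge1/(2\nu_z)$ for all $z,z'$. Divide the cells into $M_1=\lceil C/(\varepsilon\delta)\rceil$ classes so as to minimize the total off-diagonal weight within classes. Each cell then gives weight at most $\delta$ to the other cells in its class. Otherwise, moving it to another class would lower the total (Lovász, 1966).

Fix a class. Call two of its cells *close* if their values of $mQ(z)/v+x_z$ differ by at most $C_1\epsilon_n$. By Lemma B.1, we can choose $C_1$ so that on $\Omega_n$ cells with overlapping windows are close.

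Consider $j$ given disjoint pairs in the class. Generate each cell from $k_z=N_z(Q(z))$ and two independent i.i.d. sequences, drawn from its law below and above $Q(z)$. The sample consists of their first $k_z$ and $n_z-k_z$ terms. Changing $k_z$ by one then changes each $N_z(y)$ by at most one. Condition on the sequences and on all $k_z$ except those of the first members of the pairs.

Suppose that two values of the remaining vector both make all the pairs close. Let their largest coordinate difference be $d$, attained at a cell $z$ with partner $z'$. Between these two values, $x_z-x_{z'}$ changes by at least
$$\frac dv\Big(\frac{1-\delta}{\nu_z}-\frac\delta{\nu_{z'}}\Big)\ge\frac d{2v\nu_z}.$$
Hence $d\le C_\varepsilon v\epsilon_n$. The vector is confined to a box with this side length, and the box has probability at most $(C_\varepsilon\epsilon_n)^j$.

Take $j=\lceil\varepsilon K/M_1\rceil$. The probability that the class contains $j$ disjoint close pairs is at most $(C_\varepsilon K^2\epsilon_n)^j\le e^{-K}$ for large $n$.

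Apply the acceptance rule within the class. On $\Omega_n$, an accepted window and those rejected because of it overlap one another. So the number rejected is at most twice the largest number of disjoint close pairs. Outside the event just bounded, the rejected cells therefore contribute at least $-C\varepsilon K/M_1$ to the sum in (B.4).

For the accepted cells, use Lemma B.3 and the bound $e^{-x}\le1-x+x^2/2$ for $x\ge0$. For fixed $\theta>0$,
$$\mathsf E\exp\Big\{-\theta\sum_{\text{accepted}}p_z(X_z-\nu_z^{-1})\Big\}\le\exp\{K(C\theta^2+o(1))\}.$$
With $\theta$ small, this sum falls below $-\varepsilon K/M_1$ with probability at most $e^{-c_\varepsilon K}$. Summing over classes proves (B.4).

Since $\log|\mathcal H_n|=o(K)$, a union bound in (B.4) and Lemma B.2 gives
$$\mathsf{CV}(\Lambda)\ge R_n(\Lambda)-o_P(1)\quad\text{uniformly over admissible }\Lambda\in\mathcal H_n. \tag{B.5}$$

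Now fix one admissible sequence, and let $W=K^{-1}\sum_zp_z(X_z\mathsf I\{\text{proper}\}-\nu_z^{-1})$. Then $W\ge-C$, and $\mathsf EW\le o(1)$ by Lemma B.3. Its negative part tends to zero in probability by (B.4). Hence $\mathsf E|W|\to0$, and
$$\mathsf{CV}(\Lambda_n)=R_n(\Lambda_n)+o_P(1). \tag{B.6}$$

The identity has $b_z=0$, and its loss on $\Omega_n$ is bounded independently of $M$. Choose $M$ so that $cM-C$ exceeds that bound by two. Then $\widehat\Lambda$ is admissible with probability tending to one. For admissible $\Lambda_n$, (B.5) and (B.6) give (2.2). For inadmissible $\Lambda_n$, compare with the identity instead. ∎

### B.3 Proof of Theorem 2.2

Part (i) follows from Theorem 2.1. The final assertion follows by applying (ii) along a subsequence.

For (ii), let $K\le A\log n$ and $Q\equiv0$. All kernels are admissible, and (B.2) gives loss $o_P(1)$ for the pooled estimator. Relabel the covariates so that $J=J_1$ is the largest number of levels. Then $J\to\infty$.

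Fix a large $\mu$ and put $a=1/25$. For $1\le l\le n^a$, let $t_l\in\Gamma_n$ be a point nearest to $\mu/J+ln^{-2a}$. Consider the candidates $\lambda=(t_l,0,\dots,0)$. Write $z'\sim z$ if the two cells differ in the first coordinate only. Then
$$\nu_z(t)=\phi_z+t\sum_{z'\sim z}\phi_{z'},\qquad x_z(t)=-\frac{\eta_z+t\sum_{z'\sim z}\eta_{z'}}{\nu_z(t)} .$$
On $\Omega_n$ both vary by $o(1)$ over the $t_l$. Write $\nu_z=\nu_z(t_1)$. We have $c\mu\le\nu_z\le C\mu$, with constants free of $\mu$. Also, $t_1\sum_{z'\sim z}\eta_{z'}$ has variance tending to zero. Lemmas B.1 and B.2 thus give, uniformly in $l$,
$$\mathsf{CV}(t_l)\le\frac C{\mu^2}+\frac2K\sum_zp_z(X_{z,l}-\nu_z^{-1})+o_P(1). \tag{B.7}$$

For $(z,l)\ne(z',l')$, the coefficient of $\eta_z$ in $x_z(t_l)-x_{z'}(t_{l'})$ has modulus at least $c_\mu n^{-2a}$. So the probability that $\Omega_n$ holds and some two windows overlap is $O(K^2n^{4a}\epsilon_n)=o(1)$. Apply the acceptance rule to all the windows $(z,l)$ together. With probability tending to one, all are accepted.

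Call a window *successful* if $X_{z,l}\le1/(2\nu_z)$. By Lemma B.3, an accepted window succeeds with conditional probability at least $\beta=c/\mu$. Put $u=a/(2A\log(1/\beta))$, and fix a set $\mathcal A$ of $\lceil uK\rceil$ cells.

For $z\in\mathcal A$, thin the successes at random to obtain indicators $T_{z,l}$ with conditional mean exactly $\beta$. For rejected windows, draw $T_{z,l}$ independently at the end. At each stage, the indicators not yet revealed are i.i.d. Bernoulli$(\beta)$ given the past.

Let $l^*$ be the first $l$ with $T_{z,l}=1$ for all $z\in\mathcal A$. It exists with probability tending to one, because $n^a\beta^{\lceil uK\rceil}\ge\beta n^{a/2}$.

For $z\notin\mathcal A$, let $W_{z,l}$ be $p_z$ times the conditionally centred $X_{z,l}$ if the window is accepted, and zero otherwise. The conditional probability of $\{l^*=l\}$ does not change during such a window. Conditioning at the start of the later window therefore gives, for $z\ne z'$ outside $\mathcal A$,
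$$\mathsf E[W_{z,l}W_{z',l};\,l^*=l]=0,\qquad\mathsf E[W_{z,l}^2;\,l^*=l]\le C\,\mathsf P(l^*=l).$$
Thus $\sum_{z\notin\mathcal A}W_{z,l^*}=O_P(\sqrt K)$. At $l^*$, each cell of $\mathcal A$ contributes at most $-c/\mu$ to the sum in (B.7). Consequently,
$$\mathsf{CV}(\widehat\Lambda)\le\frac C{\mu^2}-\frac c{A\mu\log\mu}+o_P(1).$$
For large $\mu$ the constant on the right is negative. On the other hand, (B.2) gives $\mathsf{CV}\ge-C\sqrt{R_n}-o(1)$ for every candidate on $\Omega_n$. This proves (ii). ∎

### B.4 Proof of Theorem 3.1

**Step 1: reduction to the gaps.** Under Assumption 3 the $b_z$ are bounded, so every $s$ is admissible for large $M$. Put $\xi_z=\delta_z-\eta_z$, with average $\bar\xi$. By (a),
$$\delta_z+x_z=s\xi_z+(1-s)\bar\xi+O(\epsilon_n). \tag{B.8}$$
The averages of $\eta_z$, $\delta_z\eta_z$ and $\eta_z^2$ tend in probability to $0$, $0$ and $1$. Let $\bar\Delta(s)$ be the average gap. Then (B.2) gives, uniformly in $s$,
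$$R_n(s)=R(s)+o_P(1),\qquad\mathsf{CV}(s)=R(s)+2[\bar\Delta(s)-s]+o_P(1). \tag{B.9}$$
We will show that, for each $\varepsilon>0$, the following hold with probability tending to one.

(L) $\bar\Delta(s)\ge\pi_\gamma(s)-\varepsilon$ for all $s\in\mathcal S_n$.

(U) Any given neighbourhood of a given $s_0\in(0,1)$ contains some $s\in\mathcal S_n$ with $\bar\Delta(s)\le\pi_\gamma(s_0)+\varepsilon$.

Step 6 shows that $\pi_\gamma$ is continuous and nondecreasing. Parts (i) and (ii) then follow from (L), (U) and (B.9).

**Step 2: Poisson approximation.** Use the scale $t=my$ from now on. Let $k_z$ be the number of responses in cell $z$ with $t\le-w$. We may assume that $|k_z-\mathsf Ek_z|\le\sqrt m\log n$ for all $z$ when constructing the approximation. Given the $k_z$, the points of each cell in $(-w,w]$ form a binomial process with intensity $1+O(w/m)$.

The laws $\mathrm{Bin}(N,p)$ and $\mathrm{Poisson}(Np)$ are within total variation $p$ (Barbour and Hall, 1984). The squared Hellinger distance between two Poisson processes is at most the squared $L^2$ distance between their root intensities. So replacing all cells by unit-rate processes costs
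$$O\big(Kw/m+(Kw^3/m^2)^{1/2}\big)=o(1)$$
in total variation.

We can thus construct independent unit-rate Poisson processes $\Pi_z$ on $[-w,\infty)$, independent of the $k_z$, with the following property. With probability tending to one, $S_z(t)=k_z-\tau n_z+\Pi_z(t)$ for all $z$ and $|t|\le w$. We calculate in this model.

We work on a *good event* whose probability tends to one. It includes this agreement, $\Omega_n$, and the bounds
$$\min_{z\ne z'}|\xi_z-\xi_{z'}|\ge K^{-3},\qquad\min_z|\xi_z-\bar\xi|\ge K^{-3}. \tag{B.10}$$
These bounds follow from the bound on binomial point masses.

**Step 3: the law of the gaps.** Fix $s_0\in(0,1)$ and $\varepsilon\in(0,1/4)$, and put $\mu=(1-s_0)/s_0$. In Steps 3 and 4, constants multiplying $\varepsilon$ depend only on $s_0$.

Let $H(t)=\Pi(t)+\mu t$, where $\Pi$ is a unit-rate Poisson process started at time zero. Let $h(x)$ be the first time that $H$ reaches $x$. The function $h$ is $1/\mu$-Lipschitz.

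The level axis is divided alternately into stretches crossed by the drift and stretches crossed by a jump. The former have exponential lengths with mean $\mu$, and the latter have length one. Apply the key renewal theorem (Feller, 1971, Chapter XI). As $x\to\infty$, the overshoot $O$ at $x$ converges in law to a variable that is zero with probability $1-s_0$ and uniform on $(0,1)$ otherwise.

Given $O$, we have $h(x+1)-h(x)=\min\{E,(1-O)/\mu\}$ with $E$ standard exponential. Its limit law is therefore (3.2) with $s=s_0$.

Let $d_s$ be the quantile function of $D_s$. The function $d_{s_0}$ is continuous and runs from $0$ to $1/\mu$, and all the variables above lie in $[0,1/\mu]$. So their quantile functions converge uniformly. Fix $T\ge2$ such that the uniform error is at most $\varepsilon$ for all $x\ge T-1$, and put $T'=(T+2)/\mu$.

Choose a neighbourhood $U$ of $s_0$, bounded away from $0$ and $1$, on which $|\lambda(K-1)-\mu|T'\le\varepsilon/2$ for large $n$. For $s\in U$, redefine $\sigma_z$ as the first time that $G_z\ge-\tau-T$, and redefine the window as $(\sigma_z,\sigma_z+T']$. The remaining height $-\tau-G_z(\sigma_z)$ lies in $(T-1,T]$.

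Compute $\widetilde D_z=h(x+1)-h(x)$ at this height $x$, using the increments of $\Pi_z$ in the window. Let $V_z$ be its randomized probability integral transform given the height. Then $|\widetilde D_z-d_{s_0}(V_z)|\le\varepsilon$.

We use the following independence property. *Take finitely many windows, possibly for different values of $s$. If windows using the same Poisson process are disjoint, the variables $V$ are i.i.d. uniform.*

To see this, take bounded functions $g_j$ with $\int_0^1g_j=1$. Let $M_j(t)$ be the conditional mean of $g_j(V_j)$ given the $k_z$ and the Poisson processes up to time $t$. This bounded martingale equals one before its window and is constant afterwards. It has finite variation, and it jumps only at points of its own Poisson process inside its window. No two $M_j$ jump together, so their product is a martingale. The randomizations are independent, and hence $\mathsf E\prod_jg_j(V_j)=1$. This proves the property.

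Call a cell *regular* if, for every $u\le T'$, the increment of $\lambda\sum_{z'\ne z}\Pi_{z'}$ over $(\sigma_z,\sigma_z+u]$ is within $\varepsilon$ of $\mu u$. The Lipschitz property of $h$ gives $|\Delta_z-\widetilde D_z|\le2\varepsilon/\mu$ for regular cells. Given the past at $\sigma_z$, irregularity has probability at most $2e^{-cK}$.

By (B.8) and (B.10), the $K$ windows for a given $s$ are disjoint on the good event. By successive conditioning, the probability that they are disjoint and more than $\sqrt K$ are irregular is at most $2^K(2e^{-cK})^{\sqrt K}$.

A gap also ends once the other cells have supplied $\lceil1/\lambda\rceil=O(K)$ points. Thus $\mathsf P(\max_z\Delta_z>K^{1/4})\le Ke^{-cK^{5/4}}$. It follows that, on the good event and apart from probability $e^{-cK^{5/4}}$,
$$\Big|\bar\Delta(s)-\frac1K\sum_zd_{s_0}(V_z)\Big|\le C\varepsilon. \tag{B.11}$$

**Step 4: interior values of $s$.** For (L) we may assume $\gamma<\infty$. On $U$ we have $|d\lambda/ds|\le C/K$, and $|\sum_{z'\ne z}S_{z'}(t)|\le2Kw$ for $|t|\le w$. Changing $s$ by at most $c\varepsilon/w$ therefore changes $G_z$ by at most $\varepsilon$. The gaps of regular cells remain at least $\widetilde D_z-4\varepsilon/\mu$. So the lower bound in (B.11) extends to these nearby values, with a larger $C$.

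It suffices to check the grid points if $L_n\le\sqrt n$, and a net of $O(w)$ points otherwise. In either case there are at most $e^{K(\gamma+o(1))}$ points. For $0<y<\pi_\gamma(s_0)$, Chernoff's bound gives
$$\mathsf P\Big(\frac1K\sum_zd_{s_0}(V_z)\le y\Big)\le e^{-KI_{s_0}(y)},\qquad I_{s_0}(y)>\gamma .$$
A union bound and a finite covering prove (L) on compact subsets of $(0,1)$. Near zero, (L) is immediate because $\pi_\gamma(s)\le s$.

For (U) with $\gamma=0$, use a single grid point, (B.11) and the law of large numbers. Now let $\gamma>0$, so that $K=O(\log n)$. Take $\pi_\gamma(s_0)<y<s_0$ and $I_{s_0}(y)<\gamma'<\gamma$. Put $L=\lceil e^{\gamma'K}\rceil$. Then $L=o(L_n)$, and $L\le n^{1/2-c}$ for some $c>0$. Shrink $U$ into the given neighbourhood, and choose $L$ points of $U\cap\mathcal S_n$ at mutual distances at least $c/L$.

We claim that, with probability tending to one, windows of the same cell at these points are disjoint. We may assume that every $\Pi_z$ has at most $\log n$ points in each subinterval of $[-w,w]$ of length $T'$. Suppose that the windows for $\lambda$ and $\lambda'$ overlap, and let the one for $\lambda$ start at $\sigma$. Both versions of $G_z(\sigma)$ are then $O(\log n)$. Subtracting them gives
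$$\frac{|\lambda-\lambda'|}\lambda\,|S_z(\sigma)+O(1)|\le C\log n .$$
By (B.8) and (B.10), $|S_z(\sigma)|\ge cvK^{-3}$. Hence $|s-s'|\le CK^3v^{-1}\log n=o(1/L)$, a contradiction.

To apply the independence property exactly, give a window its own spare Poisson process whenever it opens while another window of the same cell is open. This is decided at its start, so the proof of the property is unchanged. With probability tending to one, no spare process is used.

The $L$ averages in (B.11) are now independent. By Cramér's theorem (Dembo and Zeitouni, 1998, Theorem 2.2.3), each is at most $y$ with probability $e^{-K(I_{s_0}(y)+o(1))}$. The product of this probability and $L$ diverges, whereas $Le^{-cK^{5/4}}\to0$. This proves (U).

**Step 5: values of $s$ near one.** Here the drift may be too weak for Step 3. We use the randomness of the $k_z$ instead.

Let $\gamma<\infty$ and $0<y<\pi_\gamma(1)$. Choose $\theta>0$ and $\iota\in(0,1/2)$ with
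$$\theta y+\log\big\{(1+\theta)^{-1}+4\iota\big\}<-\gamma. \tag{B.12}$$
We show that, with probability tending to one, $\bar\Delta(s)>y$ for all $s\in\mathcal S_n\cap[1-\iota,1]$. This will complete (L).

For a given cell, let $t_1<t_2<\cdots$ be the points of $\Pi_z$, and put $E_j=t_{j+1}-t_j$. With probability tending to one, two bounds hold in every cell. First, $\Pi_z(t)=t+w+O(r)$ for $|t|\le w$. Second, all partial sums of $e^{-\theta E_j}-(1+\theta)^{-1}$ over $j\le3w$ are $O(r)$. Condition on such Poisson processes. The $k_z$ remain independent binomial variables.

Fix an integer $\bar k$ within $\sqrt nK^{1/4}$ of $\mathsf E\sum k_z$, and put $S(t)=\bar k-\tau n+\sum_z\Pi_z(t)$. When $\sum k_z=\bar k$,
$$G_z(t)=(1-\lambda)[k_z-\tau n_z+\Pi_z(t)]+\lambda S(t). \tag{B.13}$$
Use (B.13) to define a gap $\Delta_z^*$ for every $k_z$ in $\mathcal K_z=\{k:|k-\mathsf Ek_z|\le\sqrt m\log n\}$. Set $\Delta_z^*=0$ for other $k_z$. These gaps are independent across cells. For $k_z\in\mathcal K_z$, the function (B.13) equals $(1-\lambda+K\lambda)(t+o(w))$, so both passage times lie in $(-w,w)$.

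Put $\alpha=\lambda/(1-\lambda)$, so that $K\alpha=(1-s)/s$. Define
$$A(t)=\lfloor\tau-\tau n_z+\alpha(S(t)+\tau)\rfloor,\qquad A'(t)=\lfloor\tau-\tau n_z+\alpha(S(t)+\tau-1)\rfloor .$$
The two passage times are the first times at which $k_z+\Pi_z+A\ge0$ and $k_z+\Pi_z+A'\ge1$.

Call $j$ *clean* if $A(t_j-)=A(t_{j+1})$. Put $k(j)=-j-A(t_j)$, which is strictly decreasing in $j$. We have $A'\le A$ and $A'(t_j)=A(t_j-)$. So if $j$ is clean and $k_z=k(j)$, the passage times are $t_j$ and $t_{j+1}$, and the gap is $E_j$.

For $t_j\le w$, we have $A(t_j)=\text{const}+K\alpha j+O(r)$ and $k(j)=\text{const}-j/s+O(r)$. These values of $k(j)$ extend beyond both ends of $\mathcal K_z$. An interval of $\ell$ integers in $\mathcal K_z$ thus contains $s\ell+O(r)$ values $k(j)$, with consecutive indices. At most $2(1-s)\ell+O(r)$ of those indices are not clean, since each jump of $A$ spoils at most two.

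The sum of $1-e^{-\theta\Delta_z^*}$ over $k_z$ in this interval is therefore at least $\ell[\theta/(1+\theta)-3\iota]-Cr$. The level sets of the binomial mass function are intervals, and its height is at most $C/\sqrt m$. Integrating over these level sets gives, uniformly in $z$, $\bar k$ and $s\ge1-\iota$,
$$\mathsf Ee^{-\theta\Delta_z^*}\le(1+\theta)^{-1}+3\iota+o(1). \tag{B.14}$$

Next, divide the range of $\lambda$ into pieces. If $L_n\le\sqrt n$, the pieces are the grid points. Otherwise, note that (B.13) is affine in $\lambda$ and has $O(Kw)$ jump times in $[-w,w]$. For fixed $k_z$, the gap is therefore a step function of $\lambda$ with $O(Kw)$ steps. The expected number of steps, summed over cells, defines a measure of mass $O(K^2w)$. Divide the range into $O(K^2w)$ single points and open intervals, each open interval having mass at most one. In both cases there are at most $e^{K(\gamma+o(1))}$ pieces.

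On a piece, replace $\Delta_z^*$ by zero if it is not constant there. This raises the sum over cells of the left sides of (B.14) by at most one. Apply independence, the arithmetic–geometric mean inequality and Markov's inequality. The probability that $\sum_{z<K}\Delta_z^*\le Ky$ somewhere on the piece is at most
$$e^{\theta Ky}\big\{(1+\theta)^{-1}+4\iota\big\}^{K-1}.$$
By (B.12), the union of these events over all pieces has probability at most $e^{-cK}$.

This union depends only on $k_1,\dots,k_{K-1}$. Its intersection with $\{\sum k_z=\bar k\}$ therefore has probability at most $Cm^{-1/2}e^{-cK}$. Summing over the permitted $\bar k$ gives $CK^{3/4}e^{-cK}\to0$. The other values of $\sum k_z$ have total probability $O(K^{-1/2})$, by Chebyshev's inequality. This completes (L).

**Step 6: the limit criterion.** For $\gamma=0$ and $\gamma=\infty$, all claims are immediate. Let $0<\gamma<\infty$. The definition of $I_s$ and the Gibbs variational principle give
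$$\pi_\gamma(s)=\sup_{\theta>0}\frac{-\gamma-\log\mathsf Ee^{-\theta D_s}}\theta=\min_g\int_0^1g(u)d_s(u)\,du. \tag{B.15}$$
The minimum is over probability densities with $\int g\log g\le\gamma$. It is attained by a bounded density proportional to $e^{-\theta d_s}$, for some $\theta>0$.

We have $d_s(u)=\min\{t,s/(1-s)\}$, where $t$ solves $e^{-t}[1-(1-s)t]=1-u$. This increases with $s$, so $\int|d_s-d_{s'}|=|s-s'|$. The first formula in (B.15) shows that $\pi_\gamma$ is lower semicontinuous. The second shows that it is upper semicontinuous and nondecreasing. Continuity at zero follows from $0\le\pi_\gamma(s)\le s$.

For $0<s<1$ and all but one $u$, differentiation gives $\partial_sd_s(u)=\chi_s(d_s(u))$, where
$$\chi_s(t)=\frac t{2-s-(1-s)t}\quad\text{for }t<\frac s{1-s},\qquad\chi_s\Big(\frac s{1-s}\Big)=\frac1{(1-s)^2}.$$
The function $\chi_s$ is strictly increasing, and it is bounded locally uniformly in $s$. Differentiating $\int d_s=s$ gives $\int\chi_s(d_s)=1$. The optimal $g$ is a strictly decreasing function of $d_s$, so $\int g\chi_s(d_s)<1$.

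Holding this $g$ fixed in (B.15) shows that the upper right derivative of $\pi_\gamma$ is less than one. Since $R'\le0$ on $(0,s^0]$, no point of that interval minimizes $\Psi_\gamma$.

To exclude zero, note that $d_s\le s/2$ on $(0,s/4)$. For small $s$, mix the uniform density on $(0,1)$ with the uniform density on $(0,s/4)$, giving the latter weight $\gamma/\log(4/s)$. By convexity the mixture satisfies the entropy constraint. Hence
$$s-\pi_\gamma(s)\ge\frac{\gamma s}{2\log(4/s)}.$$
Since $R(s)-R(0)\le s^2$, we obtain $\Psi_\gamma(s)<\Psi_\gamma(0)$ for small $s>0$.

To exclude one, use the optimal $g$ at $s=1$. Fatou's lemma gives
$$\liminf_{s\uparrow1}\frac{\pi_\gamma(1)-\pi_\gamma(s)}{1-s}\ge\int gd_1>0 .$$
The remaining part of $\Psi_\gamma$ changes by only $(1+B)(1-s)^2$, so $s=1$ is not a minimizer. This proves (iii). The last assertion of the theorem follows because $R$ is strictly increasing on $[s^0,1]$. ∎

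### B.5 Proof of Theorem 3.2

The training sample follows the same model, with $B$ replaced by $\varpi B$. Apply (B.8) to the training sample and (B.3) to the validation sample.

Up to uniformly negligible errors, the fitted values are affine in $s$. They are independent of the validation noise, so the average cross term tends to zero uniformly in $s$. After centring and positive rescaling, the validation criterion therefore converges uniformly in probability to $s^2+\varpi B(1-s)^2$.

Its minimizer converges in probability to $\varpi B/(1+\varpi B)$. Equivalently, $K\widehat\lambda_1\xrightarrow{p}1/(\varpi B)$, with $1/0=\infty$. Thus $K\varpi\widehat\lambda_1\xrightarrow{p}1/B$, and the corresponding value of $s$ converges to $s^0$. The result follows from (B.9). ∎

## References

Aitchison, J. and Aitken, C. G. G. (1976). Multivariate binary discrimination by the kernel method. *Biometrika*, 63, 413–420.

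Barbour, A. D. and Hall, P. (1984). On the rate of Poisson convergence. *Mathematical Proceedings of the Cambridge Philosophical Society*, 95, 473–480.

Chen, X., Li, D., Li, Q. and Li, Z. (2019). Nonparametric estimation of conditional quantile functions in the presence of irrelevant covariates. *Journal of Econometrics*, 212, 433–450.

Dæhlen, I., Hjort, N. L. and Hobæk Haff, I. (2026). The asymptotic effect of tuning parameters. arXiv:2603.27679.

Dembo, A. and Zeitouni, O. (1998). *Large Deviations Techniques and Applications*, 2nd edition. Springer.

Derrida, B. (1981). Random-energy model: An exactly solvable model of disordered systems. *Physical Review B*, 24, 2613–2626.

Efron, B. (1982). *The Jackknife, the Bootstrap and Other Resampling Plans*. SIAM.

Feller, W. (1971). *An Introduction to Probability Theory and Its Applications*, Volume II, 2nd edition. Wiley.

Hall, P., Li, Q. and Racine, J. (2007). Nonparametric estimation of regression functions in the presence of irrelevant regressors. *Review of Economics and Statistics*, 89, 784–789.

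Heiler, P. and Mareckova, J. (2021). Shrinkage for categorical regressors. *Journal of Econometrics*, 223, 161–189.

Knight, K. (n.d.). Regression quantile spacings. Seminar abstract, Charles University, Prague.

Koenker, R. and Bassett, G. (1978). Regression quantiles. *Econometrica*, 46, 33–50.

Li, D., Li, Q. and Li, Z. (2021). Nonparametric quantile regression estimation with mixed discrete and continuous data. *Journal of Business & Economic Statistics*, 39, 741–756.

Li, K.-C. (1987). Asymptotic optimality for $C_p$, $C_L$, cross-validation and generalized cross-validation: Discrete index set. *Annals of Statistics*, 15, 958–975.

Li, Q. and Racine, J. (2004). Cross-validated local linear nonparametric regression. *Statistica Sinica*, 14, 485–512.

Lovász, L. (1966). On decomposition of graphs. *Studia Scientiarum Mathematicarum Hungarica*, 1, 237–238.

Mallows, C. L. (1973). Some comments on $C_p$. *Technometrics*, 15, 661–675.

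Massart, P. (1990). The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Annals of Probability*, 18, 1269–1283.

Ouyang, D., Li, Q. and Racine, J. (2009). Nonparametric estimation of regression functions with discrete regressors. *Econometric Theory*, 25, 1–42.

Stone, M. (1977). Asymptotics for and against cross-validation. *Biometrika*, 64, 29–35.
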